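# ON THE NUMBER OF ITEMS ADDED BY PROFIT-INDEPENDENT REDUCTIONS OF THE COLLAPSING KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The known reductions from the collapsing knapsack problem with $n$ items to the 0–1 knapsack problem add up to $n$ new items. We ask how many are needed in the worst case by profit-independent reductions, which keep the given items and use their profits only as an additive term. Let $U$ bound the given capacities, and let $2^H$ be the number of essentially different capacity functions. For large $n$ and $U$, if the new capacity is limited to a number $B$ that is at least a fixed power of $nU$, the answer is $\Theta(\min\{n,\sqrt H+H/\log B\})$. Thus $O(\sqrt{n\log U})$ new items suffice when the capacity is not limited. For $n\ll U\le 2^{o(n)}$ and $\log U\ll\log B\ll\sqrt H$ we also find the leading constant: the answer is $(1+o(1))\,n\log(U/n)/\log B$.

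## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose total weight is within a fixed capacity. Posner and Guignard [10] let the capacity decrease with the number of chosen items. The resulting Collapsing Knapsack Problem (CKP) is

$$
\begin{aligned}
\text{(CKP)}\quad&\text{maximize}&&cx\\
&\text{subject to}&&ax\le b(|x|),\qquad x\in\{0,1\}^n,
\end{aligned}
$$

where $|x|=\sum_i x_i$. The profits $c_i$ and weights $a_i$ are positive integers, and the capacities are integers with $U\ge b(1)\ge\dots\ge b(n)\ge0$. We put $b(0):=U$ and assume $n,U\ge2$. Logarithms are to base 2.

Pferschy, Pisinger and Woeginger [9] reduced CKP to a single KP by adding $n$ *large items*, one for each positive value of $|x|$. Iida and Uno [6] lowered the coefficients of this reduction, obtaining a capacity of at most $3nU$. They also removed the large items of unattainable cardinalities, but in the worst case $n$ remain. Both papers work with one large item per cardinality. To our knowledge it has not been asked whether so many are necessary.

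We show that they are not, and determine how the number of large items can be traded against the capacity. Roughly speaking, in a knapsack of capacity $B$ each large item can carry $\log B$ bits of the function $b(\cdot)$, and no more. This holds until the number of large items has fallen to about the square root of the number of bits, after which a larger capacity does not help. The lower bounds concern the profit-independent reductions defined in Section 2.

Square-root bounds of a similar nature are known in other models. Symmetric functions of $n$ binary variables need $\Theta(\sqrt n)$ auxiliary variables in the worst case to be written as minima of quadratic functions; see Anthony et al. [1] and Boros et al. [2]. Low et al. [8] obtain a square-root bound for table lookup in quantum circuits, and Krapivin et al. [7] for the number of clauses that encode a sparse set. From these works we borrow the idea of arranging a table in rows and columns. They do not treat knapsack problems or the trade-off with the capacity.

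Section 2 states the result. Section 3 constructs the reductions, Section 4 proves the lower bound, and Section 5 combines the two.

## 2. Profit-Independent Reductions

Fix $a$ and $b(\cdot)$. For positive integers $\alpha_1,\dots,\alpha_{n+r}$, real numbers $\delta_1,\dots,\delta_{n+r}$ and an integer $B\ge0$, consider

$$
\begin{aligned}
\text{(SKP)}\quad&\text{maximize}&&\sum_{i=1}^{n}c_ix_i+C\sum_{i=1}^{n+r}\delta_ix_i\\
&\text{subject to}&&\sum_{i=1}^{n+r}\alpha_ix_i\le B,\qquad x\in\{0,1\}^{n+r}.
\end{aligned}
$$

We call $(\alpha,\delta,B)$ a *profit-independent reduction*, or simply a *reduction*, if the following holds for every positive integer vector $c$ and all sufficiently large $C$: the first $n$ components of every optimal solution of SKP are optimal in CKP. As in [9], the items $n+1,\dots,n+r$ are called large, whatever their weights.

The definition is modelled on [9], where $C=\sum_i c_i$. The triple may depend on $a$ and $b(\cdot)$ in any way, and need not be efficiently computable. Some restriction on the use of $c$ is then necessary, since otherwise a reduction could begin by solving the problem.

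Let $F$ be the feasible set of CKP. We identify 0–1 vectors with sets of items, so that $F$ is closed under taking subsets. Let $\Phi$ be the set of feasible solutions of SKP that maximize $\sum_i\delta_ix_i$, and let $P$ be its projection to the first $n$ components.

**Lemma 1.** The triple $(\alpha,\delta,B)$ is a reduction if and only if $P\subseteq F$ and $P$ contains every maximal member of $F$.

*Proof.* For large $C$, the optimal solutions of SKP are the members of $\Phi$ that maximize $\sum_{i\le n}c_ix_i$. The optimum of CKP is attained at a maximal member of $F$, so the condition is sufficient.

For the converse, note that a maximal member $x$ of any set family is its unique optimum under the profits $n$ inside $x$ and $1$ outside $x$. Applied to $F$, this shows that every maximal member of $F$ lies in $P$. Applied to $P$, it shows that every maximal member of $P$ lies in $F$, and hence $P\subseteq F$. ∎

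Let $\rho(n,U,B)$ be the least $r$ such that every pair $a,b(\cdot)$ with $n$ items and $b(1)\le U$ has a reduction with at most $r$ large items and capacity at most $B$. We allow $B=\infty$.

With the weights of [6], at most one large item fits. Large item $n+i$ fits with at most $i$ given items, and it fits with exactly $i$ if and only if they form a member of $F$. Taking $\delta_i=1$ and $\delta_{n+i}=n+1-i$ for $1\le i\le n$ therefore gives $P=F\setminus\{0\}$, unless $F=\{0\}$. In the latter case capacity $0$ and no large item will do. Hence

$$
\rho(n,U,B)\le n\qquad\text{for }B\ge3nU.\tag{2.1}
$$

Throughout the paper we use

$$
m:=\min\{n,U\},\qquad \ell:=\lceil\log U\rceil,\qquad H:=\log\sum_{j=0}^{m}\binom Uj .
$$

A value $b(k)<k$ admits no solution with $k$ items and may be replaced by $0$. For the other $k\ge1$, the numbers $b(k)-k$ form a strictly decreasing sequence in $\{0,\dots,U-1\}$. Thus $2^H$ is the number of capacity functions after this replacement. Standard binomial estimates give

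$$
\max\{m,\ m\log(U/m)\}\le H\le\min\{U,\ m\log(eU/m)\}.\tag{2.2}
$$

**Theorem.**

(i) There is an absolute constant $\kappa$ such that, for all $n,U\ge\kappa$ and $(nU)^\kappa\le B\le\infty$,

$$
\rho(n,U,B)=\Theta\left(\min\left\{n,\ \sqrt H+\frac H{\log B}\right\}\right).
$$

In the remaining parts let $n\to\infty$, $U/n\to\infty$ and $\log U=o(n)$, so that $H=(1+o(1))\,n\log(U/n)$.

(ii) If $\log U=o(\log B)$ and $\log B=o(\sqrt H)$, then

$$
\rho(n,U,B)=(1+o(1))\,\frac{n\log(U/n)}{\log B}.
$$

(iii) With no limit on the capacity,

$$
(1-o(1))\sqrt H\le\rho(n,U,\infty)\le(2+o(1))\sqrt H .
$$

(iv) If $\log n=o(\log U)$, $K$ is a fixed positive integer, and $n^{K+3}U^K\le B\le U^{K+o(1)}$, then

$$
\rho(n,U,B)=(1+o(1))\,n/K .
$$

The reductions giving the upper bounds can be computed in polynomial time.

For $U$ as in (iv), the case $K=1$ shows that the $n$ large items of [6] are asymptotically the fewest possible at capacity $n^{O(1)}U$. Squaring the capacity, up to a factor polynomial in $n$, halves their number.

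## 3. Reductions with Fewer Large Items

We first describe $F$ by $J$ linear equations with integer coefficients in $x\in\{0,1\}^n$ and $z\in\{0,1\}^r$. With all variables moved to the left, the equations should satisfy three points:

1. A vector $x$ lies in $F$ if and only if it extends to a 0–1 solution $(x,z)$.
2. All coefficients of $x$ are nonnegative, and each $x_i$ has a positive coefficient in some equation.
3. For each $j<J$ there is a positive integer $\Delta_j$ such that, at every 0–1 vector satisfying the first $j-1$ equations, the two sides of equation $j$ differ by less than $\Delta_j$.

The classical aggregation of equations (see Bradley [3]) then gives a reduction. Let $W$ be the sum of the absolute values of all constant terms and all coefficients of $z$.

**Lemma 2.** Under points 1–3 there is a reduction with at most $r$ large items and capacity at most $\Delta_1\cdots\Delta_{J-1}W$.

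*Proof.* Multiply equation $j$ by $\Delta_1\cdots\Delta_{j-1}$ and add up. Suppose that a 0–1 vector satisfies the sum and the first $j-1$ equations, where $j<J$. Then the two sides of equation $j$ are congruent modulo $\Delta_j$, so they are equal by point 3. By induction the vector satisfies the first $J-1$ equations, and hence also the last. Thus the sum is equivalent to the system.

In the sum, delete each $z_i$ with coefficient zero, and substitute $1-z_i$ for each $z_i$ with negative coefficient. By point 2 we obtain an equation $\alpha\cdot(x,z)=B$ with positive coefficients, and $B\le\Delta_1\cdots\Delta_{J-1}W$. It has a solution because $0\in F$; in particular $B\ge0$. Put $\delta:=\alpha$. Then $\Phi$ is the solution set of the equation, so $P=F$ by point 1, and Lemma 1 applies. ∎

In these reductions any integer $C>\sum_i c_i$ works, and the optimal value of SKP exceeds that of CKP by exactly $CB$.

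By a *register of $j$ bits* we mean a sum $\sum_{i=0}^{j-1}2^iz_i$ in new 0–1 variables. Both of our systems begin with the equations

$$
\sum_{u=1}^{p}y_u=1,\qquad\sum_{t=1}^{K}s_t=1,\tag{3.1}
$$

which select a row $u^*$ and a column $t^*$ of a $p\times K$ table. For these two equations, point 3 holds with $p+1$ and $K+1$.

**Proposition 1.** Let $1\le K\le n\le U$. There is a reduction with at most $\lceil(n+1)/K\rceil+K(\ell+3)$ large items. For fixed $K$ its capacity is $O(n^{K+2}U^K)$.

*Proof.* Replace each $a_i>U$ by $U+1$, which does not change $F$. Put $p:=\lceil(n+1)/K\rceil$ and $k_{u,t}:=(u-1)K+t-1$, and let $b(k):=0$ for $k>n$. With registers $Z_1,\dots,Z_K$ of $\ell+2$ bits, append to (3.1) the equations

$$
|x|=\sum_u(u-1)Ky_u+\sum_t(t-1)s_t,\tag{3.2}
$$

$$
ax+Z_t+Us_t=U+\sum_u b(k_{u,t})\,y_u\qquad(t=1,\dots,K).\tag{3.3}
$$

Equation (3.2) says that $|x|=k_{u^*,t^*}$, and (3.3) for $t=t^*$ then gives $ax\le b(|x|)$. Conversely, let $x\in F$ and select the cell with $k_{u^*,t^*}=|x|$. The value that (3.3) requires of each $Z_t$ lies in $[0,2U]$, so it fits in the register. This proves point 1, and point 2 is clear.

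There are $p+K(\ell+3)$ new variables. For fixed $K$, point 3 holds with $O(n)$ for (3.2) and $O(nU)$ for each equation (3.3), and $W=O(nU)$. The last equation needs no $\Delta_j$, so Lemma 2 gives capacity $O(n^2(nU)^{K-1}\cdot nU)$. ∎

This table spends about $\log U$ bits on each capacity. By monotonicity, about $\log(U/n)$ bits should suffice. To achieve this we store only the low bits of each capacity and record the high bits as a staircase, as in the Elias–Fano representation of monotone sequences [5]. The staircase can be decoded with a constant number of variables per column.

**Proposition 2.** Let $0\le h\le\ell$ and $1\le K\le U$ be integers, and put $M:=m+1+U/2^h$. There is a reduction with at most

$$
M/K+K(h+4)+2\ell
$$

large items and capacity at most $2^{K(h+4)}(nU)^{O(1)}$, where the implied constant is absolute.

*Proof.* Put $D:=2^h$ and write $b(k)=Dq(k)+\lambda(k)$ with $0\le\lambda(k)<D$. We form a lattice walk with unit steps, starting at $(0,q(0))$. For $k=0,\dots,m-1$ it goes down from $(k,q(k))$ to $(k,q(k+1))$, and then right to $(k+1,q(k+1))$. It has at most $M$ points. Prolong it downwards by fewer than $K$ steps so that it has $pK$ points, where $p\le M/K+1$.

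Every point $(k,q)$ of the walk satisfies $Dq+\lambda(k)\le b(k)$, and for each $k\le m$ equality holds at some point. Every $x\in F$ has $|x|\le m$, since the weights are positive integers. Hence

$$
x\in F\iff |x|=k\ \text{ and }\ ax\le Dq+\lambda(k)\ \text{ for some point }(k,q)\text{ of the walk}.\tag{3.4}
$$

Cut the walk into $p$ rows of $K$ consecutive points, and let $(k_{u,t},q_{u,t})$ be point $t$ of row $u$. For $t<K$ put $\sigma_{u,t}:=k_{u,t+1}-k_{u,t}$, which is $1$ for a step to the right and $0$ for a step down.

Take 0–1 variables $g_t,g'_t$ for $t<K$, a register $R$ of $h$ bits, registers $Z_1,\dots,Z_K$ of $h+1$ bits, and a register $S$ of $\ell+1$ bits. Append to (3.1), in this order,

$$
\sum_u\sigma_{u,t}y_u+\sum_{j>t}s_j=2g_t+g'_t\qquad(t=1,\dots,K-1),\tag{3.5}
$$

$$
R+Z_t+Ds_t=D+\sum_u\lambda(k_{u,t})\,y_u\qquad(t=1,\dots,K),\tag{3.6}
$$

$$
|x|=\sum_u k_{u,1}y_u+\sum_t g_t,\tag{3.7}
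$$

$$
ax+S=D\Big(\sum_u q_{u,1}y_u-\sum_t(t-1)s_t+\sum_t g_t\Big)+R.\tag{3.8}
$$

*Point 1.* Let $(k,q)$ be the point in the cell $(u^*,t^*)$ selected by (3.1). The equations (3.5) have a unique solution, in which $g_t=1$ exactly when $t<t^*$ and $\sigma_{u^*,t}=1$. So $\sum_t g_t$ counts the steps to the right among the first $t^*-1$ steps of the selected row. Consequently (3.7) and (3.8) read

$$
|x|=k,\qquad ax+S=Dq+R.
$$

For $t\ne t^*$, equation (3.6) can be solved for any $R$, because it requires a value of $Z_t$ in $[1,2D-1]$. For $t=t^*$ it can be solved if and only if $R\le\lambda(k)$. By (3.4), every solution therefore has $x\in F$. Conversely, for $x\in F$ select the point $(|x|,q(|x|))$, and take $R=\lambda(|x|)$ and $S=b(|x|)-ax\in[0,U]$.

*Points 2 and 3.* Point 2 is clear. Given the preceding equations, both sides of (3.5) lie in $[0,3]$, both sides of (3.6) in $[0,4D-2]$, and both sides of (3.7) in $[0,n]$. Thus point 3 holds with

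$$
\Delta_1\cdots\Delta_{J-1}=(p+1)(K+1)\,4^{K-1}(4D)^K(n+1)\le2^{K(h+4)}(nU)^{O(1)}.
$$

The numbers of equations and new variables, the absolute values of the coefficients of the new variables, and the constant terms are all $U^{O(1)}$. So $W=U^{O(1)}$, and Lemma 2 gives the stated capacity. The number of new variables is

$$
p+K+2(K-1)+h+K(h+1)+\ell+1=p+K(h+4)+h+\ell-1,\tag{3.9}
$$

which is within the stated bound. ∎

**Example.** Let $n=5$, $U=13$ and $(b(1),\dots,b(5))=(13,11,6,6,5)$. With $D=4$ and $K=4$ the walk fills two rows. Each cell below shows $(k,q)$ and $\lambda(k)$.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $u=1$ | (0,3), 1 | (1,3), 1 | (1,2), 1 | (2,2), 3 |
| $u=2$ | (2,1), 3 | (3,1), 2 | (4,1), 2 | (5,1), 1 |

Selecting $u^*=1$ and $t^*=4$ forces $g=(1,0,1)$ and $R\le3$. Then (3.7) gives $|x|=2$, and (3.8) gives $ax+S=8+R$. This expresses $ax\le11=b(2)$.

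## 4. A Lower Bound

We compare the number of capacity functions with the number of reductions. A direct count is too weak, because the coefficients of the $n$ given items could also carry information about $b(\cdot)$. We therefore merge most given items into blocks of sizes $1,2,4,\dots$, a device used for symmetric functions in [1]. The real numbers $\delta_i$ are handled by counting faces of polytopes.

A *knapsack set* is a set $\{x\in\{0,1\}^v:\alpha x\le\beta\}$ with positive integer weights and a nonnegative integer capacity $\beta$. The next lemma collects known counting arguments. The second is due to Chow [4], and the third is a form of Bárány's volume argument (see Ziegler [11]).

**Lemma 3.** In $\{0,1\}^v$ there are at most $(B+2)^{v+1}$ knapsack sets of capacity at most $B$, and at most $2^{(v+1)^2}$ knapsack sets in all. The convex hull of each has at most $2^{v+1}v!$ faces, including the empty face.

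*Proof.* For the first bound, replace all weights above $B$ by $B+1$.

For the second, suppose that distinct knapsack sets $X$ and $X'$ have the same cardinality and the same vector sum. Then $X\setminus X'$ and $X'\setminus X$ are nonempty and have the same mean. But the inequality defining $X$ holds at the first mean and fails at the second. So a knapsack set is determined by $v+1$ integers in $[0,2^v]$.

For the third, let the convex hull have dimension $d$. Project it injectively to $d$ of the coordinates, and triangulate the image using its vertices. Each $d$-simplex has volume at least $1/d!$ and lies in the unit cube, so there are at most $d!$ of them. Every face of the polytope is determined by its affine hull, which is the affine hull of a face of one of these simplices. Each simplex has $2^{d+1}$ faces. ∎

**Proposition 3.** Let $n\ge2\ell$, let $r=\rho(n,U,B)$ be finite, and put $w:=r+2\ell+2$. Then

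$$
H\le w\big(\min\{\log(B+2),\,w\}+\log(2w)\big)+2\ell(\ell+1).\tag{4.1}
$$

*Proof.* Let $a_i:=1+2^{i-1}$ for $i\le\ell$, and $a_i:=1$ for the remaining items, which we call unit items. Then

$$
ax=|x|+\operatorname{val}(x),\qquad\text{where }\operatorname{val}(x):=\sum_{i\le\ell}2^{i-1}x_i .
$$

For each set $T=\{\tau_1>\dots>\tau_j\}\subseteq\{0,\dots,U-1\}$ with $j\le m$, define $b(k):=k+\tau_k$ for $1\le k\le j$. For $j<k\le n$ put $b(k):=0$ and $\tau_k:=-1$. This capacity function is nonincreasing and bounded by $U$. A nonzero $x$ is feasible if and only if $\operatorname{val}(x)\le\tau_{|x|}$.

For each of these $2^H$ functions fix a reduction of capacity at most $B$ with exactly $r$ large items, padding if necessary with items too heavy to be packed.

Take $n':=\min\{n-\ell,U\}$ unit items. Divide them into blocks of sizes $1,2,4,\dots$ for as long as possible, and let any remainder form one more block. There are at most $\ell+1$ blocks, and every integer from $0$ to $n'$ is the size of a union of blocks. Call a vector *coarse* if the unit items that it selects form such a union. Let $P'$ be the set of coarse members of $P$.

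First we show that $P'$ almost determines $T$. We claim that

$$
\tau_k=\max\{\operatorname{val}(x):x\in P',\ |x|=k\}\qquad(\ell\le k\le n-\ell),
$$

where an empty maximum is $-1$. The right-hand side is at most $\tau_k$ because $P\subseteq F$. If $\tau_k\ge0$, then $k\le j\le U$, so $k\le n'$. Choose among the first $\ell$ items so that $\operatorname{val}(x)=\tau_k$. This uses at most $\ell\le k$ items, and we complete them by a union of blocks to $|x|=k$. Now $ax=b(k)$, so $x$ is a maximal member of $F$. By Lemma 1 it lies in $P'$, and the claim follows.

The claim leaves at most $2\ell$ of the numbers $\tau_k$ undetermined, each with at most $U+1\le2^{\ell+1}$ values. Hence at least $2^{H-2\ell(\ell+1)}$ different sets $P'$ occur.

Next we bound the number of sets $P'$ from above. In SKP, delete the unit items outside the blocks, and merge each block into one item by adding its $\alpha_i$ and its $\delta_i$. The resulting KP has $v\le w-1$ items, where $v$ does not depend on $T$. If $\Phi$ has coarse members, they are exactly the $\delta$-optimal solutions of this KP. In every case, therefore, the coarse members of $\Phi$ form the vertex set of a possibly empty face of the convex hull of a knapsack set in $\{0,1\}^v$. This face determines $P'$. By Lemma 3, the number of sets $P'$ is at most

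$$
\min\{(B+2)^w,\ 2^{w^2}\}\cdot(2w)^w .
$$

Comparing the two counts gives (4.1). ∎

## 5. The Trade-off

We now prove the Theorem. Throughout, $r$ and $w$ are as in Proposition 3.

*Proof of (i).* Put $\varepsilon:=1/1600$, and suppose first that $\ell\le\varepsilon n$. Then, for large $U$,

$$
\sqrt H\ge20\ell.\tag{5.1}
$$

Indeed, if $U\ge n^2$, then (2.2) gives $H\ge(n/2)\log U\ge n\ell/4\ge400\ell^2$. Otherwise $H\ge m\ge\sqrt U\ge400\ell^2$.

For the lower bound, (2.1) gives $w\le2n$, so $\log(2w)\le\min\{w,\log B\}$. By (4.1) and (5.1), we have $H/2\le2w^2$ and $H/2\le3w\log B$. Also $w-r\le4\ell\le\sqrt H/5\le w/2$. Therefore

$$
r\ge\frac w2\ge\max\left\{\frac{\sqrt H}4,\ \frac H{12\log B}\right\}.
$$

For the upper bound, apply Proposition 2 with

$$
h:=\lceil\log(U/m)\rceil,\qquad\Lambda:=\min\{\sqrt H,\tfrac12\log B\},\qquad K:=\lfloor\Lambda/(h+4)\rfloor .
$$

For large $\kappa$ we have $h+4\le5\ell\le\Lambda$. Hence $1\le K\le U$ and $K\ge\Lambda/(2(h+4))$. Moreover $M\le3m$, and $m(h+4)\le6H$ by (2.2). The number of large items is thus at most

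$$
36H/\Lambda+3\Lambda\le39H/\Lambda=O(\sqrt H+H/\log B).
$$

The capacity is at most $\sqrt B\,(nU)^{O(1)}$, which is at most $B$ for large $\kappa$. Together with (2.1), this proves (i) when $\ell\le\varepsilon n$.

Now suppose that $\ell>\varepsilon n$. Put $U':=2^{\lfloor\varepsilon n\rfloor}\le U$, and let $H'\le H$ be the corresponding value of $H$. The first case applies to $U'$, and (5.1) gives $\sqrt{H'}=\Omega(n)$. Hence

$$
n\ge\rho(n,U,B)\ge\rho(n,U',\infty)=\Omega(n),
$$

and both sides of (i) are $\Theta(n)$. ∎

*Proof of (ii) and (iii).* Here $\ell=o(\sqrt H)$. This follows from $H\ge n\ell/4$ when $U\ge n^2$, and from $H\ge n$ otherwise. By (2.1) we have $w\le2n$, so $\log(2w)=O(\ell)$. Thus (4.1) gives $w\ge(1-o(1))H/\log B$ in (ii), and $w\ge(1-o(1))\sqrt H$ in (iii). Since $w-r=o(\sqrt H)$, the same bounds hold for $r$.

For the upper bounds put $L:=\log(U/n)$ and $h:=\lceil L+\log L\rceil$. Eventually $L\le n$, so $h\le\ell$. Since $L\to\infty$,

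$$
M\le n+1+n/L=(1+o(1))\,n,\qquad M(h+4)\le(1+o(1))\,H .
$$

Let $\Lambda\le\sqrt H$ satisfy $\ell=o(\Lambda)$, and put $K:=\lfloor\Lambda/(h+4)\rfloor$, which tends to infinity. Proposition 2 gives a reduction with at most

$$
(1+o(1))\,(H/\Lambda+\Lambda)
$$

large items and capacity at most $2^{\Lambda+\kappa'\ell}$, for an absolute constant $\kappa'$. Take $\Lambda=\log B-\kappa'\ell$ for (ii), and $\Lambda=\sqrt H$ for (iii). ∎

*Proof of (iv).* Proposition 1 gives $r\le n/K+O(\ell)=(1+o(1))\,n/K$. On the other hand, $H=(1+o(1))\,n\log U$ and $\log(B+2)+\log(2w)=(K+o(1))\log U$. So (4.1) gives $w\ge(1-o(1))\,n/K$, and $w-r=o(n)$. ∎

With the parameters chosen above, all systems and multipliers have size polynomial in the input, and they are given explicitly. This proves the last assertion of the Theorem.

Finally, we give a concrete count for $n=1000$ and $U=50000$, the sizes of the test data discussed in [6]. Take $h=8$ and $K=10$. Before prolongation the walk has at most $1196$ points, so $p\le120$. By (3.9), at most $263$ large items suffice for every capacity function, whereas the earlier reductions use $1000$ in the worst case. The capacity is then far too large for dynamic programming, and we claim no faster algorithm. By the Theorem, a growth of the capacity is asymptotically unavoidable for profit-independent reductions with few large items. The leading constant in (iii), which lies between 1 and 2, remains open.

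## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber: Quadratization of symmetric pseudo-Boolean functions. *Discrete Applied Mathematics*, **203** (2016) 1–12.

[2] E. Boros, Y. Crama, and E. Rodríguez-Heck: Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, **39** (2020) 687–707.

[3] G.H. Bradley: Transformation of integer programs to knapsack problems. *Discrete Mathematics*, **1** (1971) 29–45.

[4] C.K. Chow: On the characterization of threshold functions. *Proceedings of the Second Annual Symposium on Switching Circuit Theory and Logical Design* (1961) 34–38.

[5] P. Elias: Efficient storage and retrieval by content and address of static files. *Journal of the ACM*, **21** (1974) 246–260.

[6] H. Iida and T. Uno: A short note on the reducibility of the collapsing knapsack problem. *Journal of the Operations Research Society of Japan*, **45** (2002) 293–298.

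[7] A. Krapivin, B. Przybocki, and B. Subercaseaux: The CNF encoding complexity of Boolean functions. arXiv:2611.05614 (2026).

[8] G.H. Low, V. Kliuchnikov, and L. Schaeffer: Trading T gates for dirty qubits in state preparation and unitary synthesis. *Quantum*, **8** (2024) 1375.

[9] U. Pferschy, D. Pisinger, and G.J. Woeginger: Simple but efficient approaches for the collapsing knapsack problem. *Discrete Applied Mathematics*, **77** (1997) 271–280.

[10] M.E. Posner and M. Guignard: The collapsing 0–1 knapsack problem. *Mathematical Programming*, **15** (1978) 155–161.

[11] G.M. Ziegler: Lectures on 0/1-polytopes. In G. Kalai and G.M. Ziegler (eds.): *Polytopes – Combinatorics and Computation* (Birkhäuser, 2000) 1–41.
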